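\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The price of robust stability\\ for monotone and impartial bandwidth allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can shield its users from a traffic surge by giving the surging class a weight
inversely proportional to the size of the surge. It is called robustly stable if the surge
still drains. We determine, in the Markovian flow-level model, how much capacity this
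requirement costs when the allocation is chosen as well as possible. The allocation may depend
on the network but not on the traffic, and it must be either monotone or impartial between
interchangeable classes. In the worst case over networks whose routes have at most $L$ links,
the largest load at which robust stability can be guaranteed is $(1+o(1))\log\log L/\log L$.
Ordinary stability, in contrast, can be guaranteed at every load below $1$. If the surge may
keep the weight of $z$ ordinary flows forever, for a fixed $z$, the threshold is asymptotically
multiplied by $\lfloor z\rfloor+1$. The thresholds are attained by an explicit allocation that
shares links between classes rather than flows, while the $\alpha$-fair allocations can lose
robust stability at load $(\log L+2)/L$.
\end{abstract}

\section{Introduction}

When one class of users floods a network, an allocation that is fair between flows hands it
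nearly all the bandwidth on its route. The operator can respond by dividing the weight of that
class by the size of the surge, so that the whole class counts for no more than a few ordinary
flows. This protects the other users. The danger is that the penalized class now gets too little
bandwidth to clear its backlog, although every link has capacity to spare.

\citet{FJP11,FJP14} analyzed this mechanism, which they call priority scaling. They obtain an
averaging principle for the surging classes and call a network \emph{robust stable} when the
surge vanishes on the macroscopic scale. They show that work-conserving allocations lose none
of their stability region. For monotone allocations they identify robust stability with
stability under strict priority, and a tree with two classes shows that something can then be
lost. These results take the allocation as given. They leave open how large the loss is, and
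whether a better allocation would extend the work-conserving result to all networks, at least up
to a constant factor.

For ordinary stability there is no loss at all. The $\alpha$-fair allocations are stable whenever
each link has load below $1$ \citep{BM01,VLK01}, and so is the ``min'' allocation of
\citet{FFLMR01}, which is monotone on every network. On the other hand, \citet{BM01} showed on a
linear network that strict priorities waste capacity. In wireless scheduling, \citet{CKLS08}
found the tight fraction of the capacity region guaranteed by maximal schedules, which only see
which queues are nonempty. These losses belong to particular policies. We know of no earlier
bound on robust stability that holds for all monotone allocations at once.

\subsection*{Contribution}

We consider allocations that do not depend on the traffic and are either monotone or impartial.
Impartial means that of two interchangeable classes, the one with less weight never gets more
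bandwidth. This includes the unweighted $\alpha$-fair allocations on all topologies.

Our first result is an obstruction. We exhibit a network with routes of at most $L$ links on
which every such allocation fails to be robustly stable at load $(1+o(1))\log\log L/\log L$.
Hence no constant amount of overprovisioning suffices. Asking only for partial recovery helps
little: for each fixed integer $m\ge1$, at $m$ times this load, a single surge can be made to
keep the weight of $m$ ordinary flows forever.

Our second result is that these bounds are sharp, including the constants. On every network with
routes of at most $L$ links, with arbitrary capacities and any number of classes, an explicit
monotone and impartial allocation brings all surges down to the weight of $m-1$ flows at load
$(m-o(1))\log\log L/\log L$. For $m=1$ this is robust stability. The capacity margin it needs is
exponentially smaller than the margin of order at least $L/\log L$ needed by $\alpha$-fair
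allocations.

The order $\log L/\log\log L$ is that of the fullest of $L$ bins with one ball each on average
\citep{G81}. The difficulty is that the number of classes present on a link is itself produced by
the allocation. For the obstruction, we show that congestion reinforces itself through a
sequence of stages, whatever the allocation does. Each stage combines an averaging argument of
the kind used for monotone contention resolution schemes \citep{CVZ14} with the amplification by
independent copies of \citet{BT87}. For the guarantee, we must exclude such reinforcement in
networks of unbounded size and with arbitrary time scales. We trace congestion back along chains
of classes, in the spirit of witness trees \citep{V03}, and pay for each step back in time with
the maximal ergodic inequality. Neither proof uses the averaging principle.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the main
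theorem. Section~\ref{sec:further} compares it with $\alpha$-fair sharing and bounds the
threshold in terms of the number of classes. Section~\ref{sec:conclusion} lists open questions.

\section{Model}\label{sec:model}

\subsection*{Notation}

We write $[N]=\{1,\dots,N\}$. The symbol $|\cdot|$ stands for the $l_1$-norm of a vector, the
size of a finite set or the Lebesgue measure of a set of times. We use Chernoff's bound in the
following form. If $Z$ is a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:chernoff}
\Pr(Z\ge y)\le (e\,\mean Z/y)^y,\qquad y>0.
\end{equation}
For a stationary measurable random set $B\subset\R$, let $p(B)=\Pr(0\in B)$ and
\[
M(B)=\{t:\ |B\cap[s,t]|>(t-s)/4\ \text{ for some } s<t\}.
\]
The maximal ergodic inequality \citep[see][]{K85} states that
\begin{equation}\label{eq:maximal}
p(M(B))\le 4\,p(B).
\end{equation}

\subsection{Networks under priority scaling}

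A network has finitely many links $\ell$, of capacities $C_\ell>0$, and $N$ classes. Class $i$
uses a nonempty set $J_i$ of links, its route. A vector $f\in\R_+^N$ is \emph{feasible} if
$\sum_{i:\ell\in J_i}f_i\le C_\ell$ for all $\ell$. An \emph{allocation} maps each
$x\in\R_+^N$ to a feasible vector $\phi(x)$, with $\phi_i(x)=0$ when $x_i=0$.

Class-$i$ flows arrive as a Poisson process of rate $\lambda_i>0$ and have exponential sizes of
mean $1/\mu_i$, all independently. We call $(\lambda,\mu)$ the \emph{traffic} and put
$\rho_i=\lambda_i/\mu_i$. Its \emph{load} is
\[
\max_\ell\ \frac1{C_\ell}\sum_{i:\ell\in J_i}\rho_i .
\]
The network starts with $K$ flows. A set of classes is declared \emph{surging}. These have weight
$r_i=1/K$, and the others have weight $r_i=1$. The vector $X$ of the numbers of flows jumps from
$x$ to $x+e_i$ at rate $\lambda_i$ and to $x-e_i$ at rate $\mu_i\phi_i(r.x)$, where
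$r.x=(r_jx_j)_j$.

\begin{definition}
The residual weight of class $i$ is
\[
R_i=\limsup_{t\to\infty}\ \limsup_{K\to\infty}\ \max_{|x|=K}\ \frac{\mean^x[X_i(Kt)]}{K}.
\]
The network is robustly stable if $R_i=0$ for all $i$.
\end{definition}

This notion of robust stability is Definition 4.1 of \citet{FJP11}, with their constants
$\omega_i$ set to $1$. For a surging class, $R_i$ is the number of ordinary flows that its
backlog still counts for in the long run.

\subsection{Admissible allocations}

\begin{definition}
An allocation is \emph{monotone} if $\phi_i(x)$ is nondecreasing in $x_i$ and nonincreasing in
$x_j$ for $j\ne i$. It is \emph{impartial} if $x_i\le x_j$ implies $\phi_i(x)\le\phi_j(x)$
whenever $i$ and $j$ are interchangeable, that is, whenever exchanging them leaves the network
unchanged up to a relabeling of links. It is \emph{admissible} if it is monotone or impartial.
\end{definition}

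Each condition is a way of saying that a lower weight is not a reward. If $\phi(cx)=\phi(x)$ for
all $c>0$, then monotonicity in $x_i$ follows from monotonicity in the other coordinates, which
is the condition of \citet{FJP11}. Unweighted $\alpha$-fair allocations are impartial, since
exchanging two rates that are in the wrong order would give a second maximizer of a strictly
concave utility.

For $z\ge0$, let $\theta_z(\phi)$ be the supremum of the $\theta\in[0,1]$ such that
$\max_iR_i\le z$ for every traffic of load at most $\theta$ and every set of surging classes.
Thus $\theta_0(\phi)$ is the fraction of the capacity region on which $\phi$ is sure to be
robustly stable. The best guarantee for routes of at most $L$ links is
\[
\Theta_z(L)=\inf_{\text{networks with }\max_i|J_i|\le L}\quad
\sup_{\phi\text{ admissible}}\ \theta_z(\phi).
\]
The allocation is chosen after the network and before the traffic. If the traffic were known, a
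static reservation would solve the problem.

\section{The optimal robustness threshold}\label{sec:main}

We first describe the allocation that attains the threshold. Let $b_j=\min_{\ell\in J_j}C_\ell$.
Put $\beta_{\ell j}=b_j/C_\ell\le 1$ if $\ell\in J_j$, and $\beta_{\ell j}=0$ otherwise. For a set
$S$ of classes define
\[
W_\ell(S)=\sum_{j\in S}\beta_{\ell j},\qquad
\chi_j(S)=\frac{b_j}{\max_{\ell\in J_j}W_\ell(S)}\ \ (j\in S),\qquad \chi_j(S)=0\ \ (j\notin S).
\]
The vector $\chi(S)$ is feasible, because a class $j\in S$ using $\ell$ gets at most
$C_\ell\beta_{\ell j}/W_\ell(S)$. It is the min allocation of \citet{FFLMR01}, applied to classes
with weights $b_j$ instead of flows. For an integer $m\ge1$ and $\eps\in(0,1]$, let
\begin{equation}\label{eq:alloc}
\phi^{m,\eps}(x)=\eps\,\chi(\{j:x_j>0\})+(1-\eps)\,\chi(\{j:x_j>m-1\}).
\end{equation}
This allocation is monotone, since $\chi_j(S)$ is nonincreasing in $S\ni j$. It is impartial,
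since two interchangeable members of $S$ get the same rate. For $m=1$ it does not depend on
$\eps$.

\begin{theorem}\label{th:main}
Fix an integer $m\ge1$ and $\delta\in(0,1)$. For all large enough $L$:
\begin{enumerate}
\item[(i)] There is a network with unit capacities and routes of at most $L$ links with the
following property. For every admissible allocation there are a class $i$ and a traffic of load
at most $(1+\delta)\,m\log\log L/\log L$, with all $\mu_j=1$, such that $R_i\ge m$ when $i$ alone
is surging.
\item[(ii)] Take any network with routes of at most $L$ links, any traffic of load at most
$(1-\delta)\,m\log\log L/\log L$ and any set of surging classes. Under $\phi^{m,\delta/5}$ the
surging classes have $R_i\le m-1$ and the others have $R_i=0$.
\end{enumerate}
Consequently, for every fixed $z\ge0$,
\[
\Theta_z(L)\sim(\lfloor z\rfloor+1)\,\frac{\log\log L}{\log L},\qquad L\to\infty .
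\]
\end{theorem}

The last statement follows by taking $m=\lfloor z\rfloor+1$. It remains true if only monotone,
or only impartial, allocations are allowed. The two proofs run as follows.
\begin{itemize}
\item For (i), many light classes compete so that any $k$ classes share a link. If their rates
are at most $h$, enough of them accumulate to force most rates below $h/2$. Iterating brings the
rates down to $1/k$, first for classes with one flow, then with two, and so on up to $m$. The
allocation can spare only a few classes at each stage, and we place the surge on a class that is
never spared.
\item For (ii), we compare each class with independent queues of geometrically decreasing
speeds. A link is crowded only if these queues are unusually busy, or if some of its classes were
recently held up at a link at least twice as crowded. This gives a recursion that involves $L$
but not the size of the network.
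\end{itemize}

\subsection{Proof of Theorem \ref{th:main}(i)}

For integers $2\le k\le N$, let $\mathcal H(N,k)$ be the network with $N$ classes and one link of
capacity $1$ for each set of $k$ classes. Its routes have $\binom{N-1}{k-1}$ links.

\begin{proposition}\label{prop:lower}
For each $m\ge1$ there is a constant $A_m$ with the following property. Suppose that
$0<\tau\le1/k$ and
\begin{equation}\label{eq:size}
N\tau^mk^{m-1}\ge A_m\log^2N .
\end{equation}
Then for every admissible allocation on $\mathcal H(N,k)$ there is a class $i$ such that
$R_i\ge m$ when $i$ alone is surging, all $\mu_j=1$, $\lambda_i=1/k+2/k^2$, and $\lambda_j=\tau$
for $j\neq i$.
\end{proposition}

This traffic has load at most $1/k+2/k^2+k\tau$. To deduce part (i), take
\[
k=\Big\lfloor\frac{\log L}{(1+\delta/2)\,m\log\log L}\Big\rfloor,\qquad
\tau=\frac1{k^2\log k},\qquad N=\big\lceil k^{m+1}(\log k)^{m+3}\big\rceil .
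\]
The left side of \eqref{eq:size} is at least $\log^3k$, so \eqref{eq:size} holds for large $L$.
The load is $(1+o(1))/k$. The routes have at most
$(eN/k)^k=\exp\big((m+o(1))k\log k\big)\le L$ links. It remains to prove the proposition.

\subsubsection*{Step 1: reduction to set functions}

Every feasible vector $f$ of $\mathcal H(N,k)$ has entries at most $1$ and satisfies
\begin{equation}\label{eq:count}
|\{j:f_j>h\}|\le 1/h\qquad\text{for } h\ge1/k .
\end{equation}
Indeed, $k$ such classes would overload their link. So there are fewer than $k$, and they lie on
a common link.

\begin{lemma}\label{lem:setfn}
Let $\phi$ be admissible and $a\ge1$. There are feasible vectors $f^a(S)$, for nonempty
$S\subset[N]$, such that $f^a_j(S)$ is nonincreasing in $S\ni j$, and
\[
\phi_j(x)\le f_j^a(S)\quad\text{whenever } j\in S,\ x_j\le a,\text{ and } x_{j'}\ge a
\text{ for all } j'\in S\setminus\{j\}.
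\]
\end{lemma}

\begin{proof}
If $\phi$ is monotone, take $f^a(S)=\phi(a\ind_S)$. If $\phi$ is impartial, take
$f^a(S)=\ind_S/\min(|S|,k)$. All classes are interchangeable, so $j$ has the smallest rate in
$S$, and any $\min(|S|,k)$ members of $S$ share a link.
\end{proof}

\subsubsection*{Step 2: choice of the surging class}

Let $n=\lceil\log_2k\rceil$ and $h_s=\max(2^{-s},1/k)$. Then $h_s=2^{-s}$ for $s<n$, and
$h_n=1/k$. A \emph{stage} is a pair $(a,s)$ with $1\le a\le m$ and $0\le s<n$. We number the
stages $g=1,\dots,mn$ in lexicographic order. Set
\[
\kappa=\frac{e^{-4}\,\tau^mk^{m-1}}{2\,(m-1)!},\qquad
d=\Big\lceil\frac{\log(3m^2N^6)}{\log(3/2)}\Big\rceil .
\]

We define deterministic sets $[N]=G_0\supset G_1\supset\dots\supset G_{mn}$. At stage $g=(a,s)$,
let $\xi$ contain each element of $G_{g-1}$ independently with probability
$\pi=\kappa2^s/d$. Note that $\pi\le1/4$. Put
\[
G_g=\big\{j\in G_{g-1}:\ \Pr\big(f^a_j(\xi\cup\{j\})>h_{s+1}\big)\le1/2\big\}.
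\]
The set $\xi\cup\{j\}$ is independent of the event $\{j\in\xi\}$, so \eqref{eq:count} gives
\[
\sum_{j\in G_{g-1}}\pi\,\Pr\big(f^a_j(\xi\cup\{j\})>h_{s+1}\big)
=\mean\,\big|\{j\in\xi:f_j^a(\xi)>h_{s+1}\}\big|\le2^{s+1}.
\]
Hence $|G_{g-1}\setminus G_g|\le4d/\kappa$, and at most $4mnd/\kappa$ classes are removed in
total. For fixed $m$ both $n$ and $d$ are $O(\log N)$, so by \eqref{eq:size} this number is less
than $N$ if $A_m$ is large enough. We choose $i\in G_{mn}$.

Now let $P$ contain each element of $G_{g-1}\setminus\{i\}$ independently with probability at
least $\kappa2^s$. We claim that
\begin{equation}\label{eq:amplify}
\Pr\big(f^a_j(P\cup\{j\})>h_{s+1}\big)\le(2/3)^d,\qquad j\in G_g .
\end{equation}
The set $\xi'=\xi\setminus\{i\}$ has the law of $\xi$ given $i\notin\xi$. Therefore
$f^a_j(\xi'\cup\{j\})>h_{s+1}$ has probability at most $(1/2)/(1-\pi)\le2/3$. Since
$d\pi=\kappa2^s$, we can couple $P$ so that it contains $d$ independent copies of $\xi'$. As
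$f^a_j$ is nonincreasing, the event in \eqref{eq:amplify} forces the same event for every copy.
This proves the claim.

\subsubsection*{Step 3: congestion builds up}

Give each class $j$ its Poisson arrivals and an independent Poisson process of \emph{marks}, of
unit intensity on $(0,\infty)\times(0,1]$. A mark at time $t$ with height $v$ causes a departure
if and only if $v\le\phi_j(r.X(t-))$. We use the same arrivals and marks for all $K$, and start
from $X(0)=Ke_i$.

For a stage $g=(a,s)$ and an integer $u\ge2k$, let $P_{g,u}$ be the set of classes
$j\in G_{g-1}\setminus\{i\}$ that have
\begin{enumerate}
\item at least $a-1$ arrivals, and no mark of height at most $1/k$, in $(u-2^s-k,\,u-2^s]$;
\item at least one arrival in $(u-2^s,u]$, and no mark of height at most $2^{-s}$ in
$(u-2^s,\,u+1]$.
\end{enumerate}
Since $\tau2^s\le\tau k\le1$, each of these classes qualifies, independently, with probability
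at least
\[
\frac{e^{-1}(\tau k)^{a-1}}{(a-1)!}\cdot e^{-1}\cdot\frac{\tau2^s}{2}\cdot e^{-2}\ \ge\ \kappa2^s.
\]
Let $\mathcal E_{g,u}$ be the event that $f^a_j(P_{g,u}\cup\{j\})\le h_{s+1}$ for all $j\in G_g$.
By \eqref{eq:amplify} it fails with probability at most $N(2/3)^d$. Let $H(g,u)$ be the statement
\[
\phi_j(r.X(t))\le h_{s+1}\quad\text{for all } t\in[u,u+1)\text{ and } j\in G_g
\text{ such that } r_jX_j(t)\le a .
\]

\begin{lemma}\label{lem:step}
If $\mathcal E_{g,u}$ occurs, and $H(g',u')$ holds for all $g'<g$ and all integers
$u'\in[u-2k,u]$, then $H(g,u)$ holds.
\end{lemma}

\begin{proof}
Let $j\in P_{g,u}$. This class has weight $1$ and belongs to $G_{g'}$ for all $g'<g$. Two bounds
on its rate hold during $[u-2k,u+1)$. The rate is at most $1/k$ when $X_j\le a-1$, by stage
$(a-1,n-1)$, or trivially if $a=1$. It is at most $2^{-s}$ when $X_j\le a$, by stage $(a,s-1)$,
or trivially if $s=0$.

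By the first bound and condition 1, $\min(X_j,a-1)$ does not decrease during
$(u-2^s-k,u-2^s]$, and the arrivals bring it to $a-1$. By the second bound and condition 2,
$\min(X_j,a)$ does not decrease during $(u-2^s,u+1)$, and it reaches $a$ by time $u$. So every
class of $P_{g,u}$ has at least $a$ flows throughout $[u,u+1)$. For $j'\in G_g$, we conclude by
Lemma~\ref{lem:setfn} with $S=P_{g,u}\cup\{j'\}$ and the event $\mathcal E_{g,u}$.
\end{proof}

Call an interval $[u,u+1)$ \emph{jammed} if $u\ge2kmn$ is an integer and $\mathcal E_{g,u'}$
occurs for all $g$ and all integers $u'\in[u-2k(mn-g),\,u]$. In that case, Lemma~\ref{lem:step}
and induction on $g$ give $H(g,u')$ for the same pairs. In particular $H(mn,u)$ holds, so
\begin{equation}\label{eq:jam}
\text{on a jammed interval, class $i$ has rate at most $1/k$ whenever } X_i\le mK .
\end{equation}
Since $n\le k\le N$, an interval with $u\ge2kmn$ fails to be jammed with probability at most
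\[
mn\,(2kmn+1)\,N\,(2/3)^d\le3m^2N^4(2/3)^d\le k^{-2}.
\]

\subsubsection*{Step 4: the surge persists}

Let $D(t)$ count the marks of class $i$ up to time $t$ that have height at most $1/k$ or fall
outside the jammed intervals. Let $Z(t)$ be the number of class-$i$ arrivals up to time $t$, minus
$D(t)$. From $u=2kmn$ on, the indicators of jamming form a stationary sequence with finite range
of dependence. They involve neither $K$ nor the arrivals and marks of class $i$. By the law of
large numbers, $Z(t)/t$ converges almost surely to a constant
\[
\gamma\ge\lambda_i-1/k-1/k^2>0 .
\]
By \eqref{eq:jam}, every class-$i$ departure from a state with $X_i\le mK$ is counted by $D$.
Looking at the last time before $Kt$ at which $X_i\ge mK$, if there is one, we get
\[
X_i(Kt)\ge\min\Big\{Z(Kt),\ mK-1+\inf_{t'\le Kt}\big(Z(Kt)-Z(t')\big)\Big\}.
\]
Almost surely $\sup_{t'\le Kt}|Z(t')-\gamma t'|=o(K)$, and so
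$\liminf_KX_i(Kt)/K\ge\min(\gamma t,m)$. Fatou's lemma gives $R_i\ge m$. This proves
Proposition~\ref{prop:lower}. \qed

\subsection{Proof of Theorem \ref{th:main}(ii)}\label{sec:upper}

Consider the allocation $\phi^{m,\eps}$ and a traffic of load at most $\theta$. With
$\sigma_j=\rho_j/b_j$ we have
\begin{equation}\label{eq:load}
\sum_j\beta_{\ell j}\sigma_j\le\theta\ \text{ for all }\ell,\qquad\text{and in particular}\qquad
\sigma_j\le\theta\ \text{ for all } j.
\end{equation}
We say that class $j$ is \emph{active} if $X_j>0$ and \emph{long} if $r_jX_j>m-1$. A long class
has at least $m$ flows. We write $W_\ell(t)$ for $W_\ell(\{j:X_j(t)>0\})$.

Sizes are exponential, so we may serve each class in order of arrival without changing the law of
$X$. We extend the \emph{input} of each class, that is, its arrival times and flow sizes, to a
stationary process on $\R$. The network receives its initial flows and the input after time $0$.
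The proof has a parameter $w\ge2$. The values of $\eps$, $\theta$ and $w$ are fixed in Step~4.

\subsubsection*{Step 1: comparison with independent queues}

Let $w_n=2^nw$, and let $\bar n$ be the least $n\ge0$ with $w_n\ge N$. For $0\le n\le\bar n$, let
$Q_{j,n}(t)$ be the number of flows in a stationary first-come-first-served queue that is fed by
the input of class $j$ and works at speed
\[
c_{j,n}=\frac{\eps b_j}{4w_n}.
\]
If $\rho_j\ge c_{j,n}$, set $Q_{j,n}\equiv\infty$. The process $Q_{j,n}$ is nondecreasing in $n$
and depends only on the input of class $j$. By the M/M/1 formula,
\begin{equation}\label{eq:mm1}
\Pr(Q_{j,n}(t)\ge a)\le(4\sigma_jw_n/\eps)^a,\qquad a=1,2,\dots
\end{equation}

For each pair with $\rho_j<c_{j,n}$, run a second copy of this queue from time $0$, starting with
the initial flows of class $j$. Let $T_0$ be the first time by which each of these copies has been
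empty. From $T_0$ on, each copy holds at most $Q_{j,n}(t)$ flows. Put $T_1=4^{\bar n}T_0$. There
are finitely many copies and all are stable. So, by the law of large numbers, there is a constant
$A$ independent of $K$ such that
\begin{equation}\label{eq:T}
\Pr\big(T_1\le AK\text{ and }|X(T_1)|\le AK\big)\to1\qquad\text{as }K\to\infty,
\end{equation}
uniformly in the initial state.

\begin{lemma}\label{lem:grade}
A class $j$ that is active at a time $t\ge T_0$ has a \emph{grade} $n\in\{0,\dots,\bar n\}$ such
that:
\begin{enumerate}
\item[(a)] $X_j(t)\le Q_{j,n}(t)$;
\item[(b)] if $n\ge1$, then $t\in M\big(\{u\ge t/4:\ \max_{\ell\in J_j}W_\ell(u)>w_n\}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\ge0$ be the start of the current active period of class $j$. Let $n$ be the least index
such that the class has received service at least $c_{j,n}(t-s)$ during $[s,t]$. It exists
because an active class has rate at least $\eps b_j/\max_{\ell\in J_j}W_\ell\ge\eps b_j/N$.

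For (a) we may assume $\rho_j<c_{j,n}$. All the work of the current active period is also brought
to the second copy of the queue, at time $s$ or later, and the copy completes at most
$c_{j,n}(t-s)$ of it. So at time $t$ the copy holds at least as much work as class $j$. Both serve
the same flows in the same order, so the copy also holds at least as many flows.

If $n\ge1$, the service received is less than $c_{j,n-1}(t-s)=\eps b_j(t-s)/(2w_n)$. Hence $s<t$,
and $\max_{\ell\in J_j}W_\ell>w_n$ on more than half of $[s,t]$. The times before $t/4$ make up at
most a quarter of $[s,t]$. This gives (b).
\end{proof}

\subsubsection*{Step 2: tracing congestion back}

Let $V_{j,n}=\{t:Q_{j,n}(t)\ge1\}$ and $y_n=w_n-n-1$. Since $w\ge2$, the sequence $y_n$ is
increasing and $y_n\ge w_n/2$. For each link $\ell$ and each set $F$ of at most $n$ classes, we
define stationary random sets by downward recursion on $n=\bar n,\dots,0$:
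\begin{align*}
E^F_{\ell,n}&=\Big\{t:\ \sum_{n'=n+1}^{\bar n}\ \sum_{j\notin F}\beta_{\ell j}\,
\ind\Big\{t\in V_{j,n'}\cap M\Big(\bigcup_{\ell'\in J_j}B^{F\cup\{j\}}_{\ell',n'}\Big)\Big\}>1\Big\},\\
B^F_{\ell,n}&=E^F_{\ell,n}\cup\Big\{t:\ \sum_{j\notin F}\beta_{\ell j}\,\ind\{t\in V_{j,n}\}>y_n\Big\}.
\end{align*}
By induction, both sets depend only on the inputs of the classes outside $F$. The set $F$ records
the classes already met along a chain of delays. Leaving them out provides independence, at the
small cost of counting them as always active.

\begin{lemma}\label{lem:cover}
Let $|F|\le n\le\bar n$ and $t\ge4^{\bar n-n}T_0$.
\begin{enumerate}
\item[(a)] If $t\notin E^F_{\ell,n}$, then
$\sum_{j\notin F}\beta_{\ell j}\ind\{X_j(t)>Q_{j,n}(t)\}\le1$.
\item[(b)] If $t\notin B^F_{\ell,n}$, then $W_\ell(t)\le w_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $n$. Suppose that $j\notin F$ and $X_j(t)>Q_{j,n}(t)$. By
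Lemma~\ref{lem:grade}(a), the grade $n'$ of $j$ exceeds $n$, and $t\in V_{j,n'}$. Every
$u\ge t/4$ satisfies $u\ge4^{\bar n-n'}T_0$. So, by (b) at level $n'$, such a time belongs to
$B^{F\cup\{j\}}_{\ell',n'}$ as soon as $W_{\ell'}(u)>w_{n'}$. Lemma~\ref{lem:grade}(b) now shows
that the indicator of the pair $(n',j)$ in the definition of $E^F_{\ell,n}$ equals $1$. This
proves (a).

For (b), split the active classes into those in $F$, those outside $F$ with
$X_j(t)>Q_{j,n}(t)$, and the rest, for which $t\in V_{j,n}$. The three groups contribute at most
$n$, $1$ and $y_n$ to $W_\ell(t)$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $q=8e\theta/\eps$. If routes have at most $L$ links and $8Lwq^w\le1$, then
$p(E^F_{\ell,n})\le q^{y_n}$ and $p(B^F_{\ell,n})\le2q^{y_n}$ for all $\ell$ and
$|F|\le n\le\bar n$.
\end{lemma}

\begin{proof}
The hypothesis gives $q^w\le1/16$. By \eqref{eq:load} and \eqref{eq:mm1},
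\[
\sum_j\beta_{\ell j}\,p(V_{j,n})\le4\theta w_n/\eps .
\]
Since $y_n\ge w_n/2$, the bound \eqref{eq:chernoff} yields
$p(B^F_{\ell,n})\le p(E^F_{\ell,n})+q^{y_n}$. It remains to bound $p(E^F_{\ell,n})$, assuming the
lemma for all $n'>n$. The set $V_{j,n'}$ is independent of the family
$(B^{F\cup\{j\}}_{\ell',n'})_{\ell'}$. Markov's inequality and \eqref{eq:maximal} therefore give
\[
p(E^F_{\ell,n})\le\sum_{n'>n}\frac{4\theta w_{n'}}{\eps}\cdot4L\cdot2q^{y_{n'}}
\le2L\sum_{n'>n}w_{n'}\,q^{y_{n'}+1}.
\]
For $n'>n$ we have $y_{n'}+1-y_n\ge y_{n'}+1-y_{n'-1}=w_{n'-1}\ge n'w$. Hence
\[
p(E^F_{\ell,n})\le2Lw\,q^{y_n}\sum_{n'\ge1}(2q^w)^{n'}\le8Lwq^w\,q^{y_n}\le q^{y_n}. \qedhere
\]
\end{proof}

\subsubsection*{Step 3: a criterion for draining}

\begin{lemma}\label{lem:drain}
Let $\Gamma\subset\R$ be a random set built from the inputs in a way that commutes with time
shifts, and let $c>0$ satisfy $c\,(1-p(\Gamma))>\rho_i$. Suppose that class $i$ has rate at least
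$c$ at all times in $[T_1,\infty)\setminus\Gamma$ at which it is long. Then $R_i\le m-1$ if $i$
is surging, and $R_i=0$ otherwise.
\end{lemma}

\begin{proof}
Put $\gamma=\mu_ic(1-p(\Gamma))-\lambda_i>0$ and fix $t>A+A/\gamma$. Below, $o(K)$ is meant in
probability, uniformly in the initial state and in $s\le Kt$. The inputs are ergodic, so
$|\Gamma\cap[s,Kt]|=p(\Gamma)(Kt-s)+o(K)$. The number of class-$i$ arrivals in $(s,Kt]$ is
$\lambda_i(Kt-s)+o(K)$. The number of departures is $\mu_i$ times the service received, up to
$o(K)$, by the law of large numbers for the flow sizes. Thus, if $s\ge T_1$ and the class is long
throughout $(s,Kt]$,
\[
X_i(Kt)\le X_i(s)-\gamma(Kt-s)+o(K).
\]
By \eqref{eq:T} and the choice of $t$, with probability tending to $1$ the class is not long
throughout $(T_1,Kt]$. Let $s$ be the supremum of the times up to $Kt$ at which it is not long.
Then $X_i(s)\le(m-1)/r_i+1$, and so $X_i(Kt)\le(m-1)/r_i+o(K)$. Finally, $X_i(Kt)$ is at most $K$
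plus a Poisson variable of mean $\lambda_iKt$. So $X_i(Kt)/K$ is uniformly integrable and we may
take expectations.
\end{proof}

\subsubsection*{Step 4: counting the long classes}

Let $\Lambda=\log L/\log\log L$ and set
\[
\eps=\frac\delta5,\qquad k=\frac{(1+3\eps)\Lambda}{m},\qquad\theta=\frac{1-2\eps}{k},\qquad w=3\Lambda .
\]
Then $\theta\ge(1-\delta)m/\Lambda$, so it suffices to treat loads up to $\theta$. In this step
the asymptotic notation refers to $L\to\infty$, and is uniform over networks and traffics. We have
$\theta w=O(1)$ and $q^{w-1}=L^{-3+o(1)}$. So Lemma~\ref{lem:density} applies for large $L$, and
$p(E^\emptyset_{\ell,0})\le L^{-3+o(1)}$. Define
\[
\Gamma_\ell=E^\emptyset_{\ell,0}\cup
\Big\{t:\ \sum_j\beta_{\ell j}\,\ind\{Q_{j,0}(t)\ge m\}>k-1\Big\}.
\]
A long class has $Q_{j,0}(t)\ge m$ or $X_j(t)>Q_{j,0}(t)$. By Lemma~\ref{lem:cover}(a),
\begin{equation}\label{eq:long}
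W_\ell(\{j:\ j\text{ is long at time }t\})\le k\qquad\text{for } t\ge T_1,\ t\notin\Gamma_\ell .
\end{equation}

We now estimate the sum in the definition of $\Gamma_\ell$. By \eqref{eq:load}, the classes with
$\sigma_j>\theta/(\eps k)$ contribute at most $\eps k$. By \eqref{eq:load} and \eqref{eq:mm1}, the
contribution of the other classes has mean at most
\[
\Big(\frac{4w}{\eps}\Big)^m\Big(\frac{\theta}{\eps k}\Big)^{m-1}\sum_j\beta_{\ell j}\sigma_j
\le\Big(\frac{4\theta w}{\eps}\Big)^m(\eps k)^{1-m}=O(k^{1-m}).
\]
By \eqref{eq:chernoff}, it exceeds $(1-\eps)k-1$ with probability at most
\[
\big(O(k^{-m})\big)^{(1-\eps)k-1}=L^{-(1-\eps)(1+3\eps)+o(1)}=o(1/L).
\]
Hence $p(\Gamma_\ell)=o(1/L)$.

Fix a class $i$ and let $\Gamma=\bigcup_{\ell\in J_i}\Gamma_\ell$. For large $L$ we have
$p(\Gamma)\le\eps$. By \eqref{eq:alloc} and \eqref{eq:long}, class $i$ has rate at least
$c=(1-\eps)b_i/k$ at the times of $[T_1,\infty)\setminus\Gamma$ at which it is long. Moreover
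\[
c\,(1-p(\Gamma))\ge(1-\eps)^2\,b_i/k>\theta b_i\ge\rho_i .
\]
Lemma~\ref{lem:drain} completes the proof. \qed

\begin{remark}
The proof uses only lower bounds on the rates. Part (ii) therefore holds for every allocation
$\phi\ge\phi^{m,\delta/5}$, and capacity left idle by \eqref{eq:alloc} may be handed out freely.
For $m=1$ this covers max-min fairness between the active classes with weights $b_j$. Indeed, each
active class then has a saturated link on which its ratio $\phi_j/b_j$ is largest, and so it
gets at least $\chi_j$.
\end{remark}

\section{Further bounds}\label{sec:further}

\subsection{Fairness between flows}

The usual allocations are far from the threshold of Theorem~\ref{th:main}. The next example adapts
the strict priority example of \citet{BM01}.

\paragraph{Example: the linear network.}
Take $L\ge2$ links of capacity $1$. Class $0$ uses all of them, and class $\ell$ uses link $\ell$
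only. For $\alpha>0$, the unweighted $\alpha$-fair allocation gives
\[
\phi_0(x)=\frac{x_0}{x_0+\big(\sum_{\ell\ge1}x_\ell^\alpha\big)^{1/\alpha}} .
\]
Let class $0$ surge from $X(0)=Ke_0$, with all $\mu_j=1$, $\lambda_0=2/L$ and
$\lambda_\ell=\log L/L$. Its rate is at most $X_0/K$ unless all the other classes are empty. These
classes dominate independent M/M/1 queues of load $\log L/L$, and $(1-\log L/L)^L<1/L$. So at each
time beyond a constant that does not depend on $K$, they are all empty with probability at most
$1/L$. From then on, $g(u)=\mean X_0(u)/K$ satisfies $Kg'\ge1/L-g$. It follows that $R_0\ge1/L$,
and
\[
\theta_0(\phi)\le\frac{\log L+2}{L}.
\]

\subsection{Networks with a given number of classes}

The routes of $\mathcal H(N,k)$ are very long compared with $N$. Measured by the number of classes,
the worst-case loss is polynomial.

\begin{proposition}\label{prop:N}
On every network with $N$ classes, $\theta_0(\phi^{1,1})\ge1/(10\sqrt N)$. For all large $N$ there
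is a network with $N$ classes on which every admissible allocation has
$\theta_0(\phi)\le C\log N/\sqrt N$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
The second statement is Proposition~\ref{prop:lower} with $m=1$, $\tau=A_1\log^2N/N$ and
$k=\lfloor\sqrt N/\log N\rfloor$.

For the first, use the notation of Section~\ref{sec:upper} with $m=\eps=1$, $\theta=1/(10\sqrt N)$
and $w=9\sqrt N$. By \eqref{eq:load}, the classes with $\sigma_j>2\theta/w_n$ contribute at most
$w_n/2$ to any $W_\ell$. Let $Z_n(t)$ count the other classes $j$ with $t\in V_{j,n}$. By
\eqref{eq:mm1} we have $\mean Z_n(t)\le8\theta N=0.8\sqrt N$, and \eqref{eq:chernoff} gives
$\Pr(Z_n(t)>w_n/2)\le2^{-w_n/2}$. Define
\[
B_{\bar n+1}=\emptyset,\qquad B_n=\{t:Z_n(t)>w_n/2\}\cup M(B_{n+1}).
\]
We claim that $t\in B_n$ whenever $t\ge4^{\bar n-n}T_0$ and $\max_\ell W_\ell(t)>w_n$. If all
active classes have grade at most $n$, then $Z_n(t)>w_n/2$ by Lemma~\ref{lem:grade}(a). Otherwise
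$t\in M(B_{n+1})$, by Lemma~\ref{lem:grade}(b) and downward induction on $n$. This proves the
claim. By \eqref{eq:maximal} and $w\ge9$,
\[
p(B_0)\le\sum_{n\ge0}4^n\,2^{-9\cdot2^{n-1}}<0.06 .
\]
On $[T_1,\infty)\setminus B_0$ an active class $i$ has rate at least $b_i/w$. Since
$0.94\,b_i/w>\theta b_i\ge\rho_i$, Lemma~\ref{lem:drain} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The equality of the robust and ordinary stability regions for work-conserving allocations does not
extend to general networks, even up to a constant factor and with the best monotone or impartial
allocation. For routes of at most $L$ links, the worst-case fraction of capacity that can be kept
without knowing the traffic is asymptotically $\log\log L/\log L$. Each whole flow of residual
weight conceded to the surge adds the same amount. The allocation that attains the threshold for
robust stability sees only which classes are present, so it need not even detect the surge.

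Several questions remain. We have kept $z$ fixed, and we do not determine how fast it must grow
with $L$ to allow a constant load. Proposition~\ref{prop:N} leaves a logarithmic gap. Finally, we
do not know whether one admissible allocation can attain the optimal robustness threshold and also
be stable, in the ordinary sense, at every load below $1$.

\end{document}
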